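# On Feature Adaptation for Sparse Regression: Every Covariance Has an Almost Linear Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with unlabeled data can adapt its features to the input distribution before it sees any label. For $k$-sparse prediction in $\mathbb R^d$, it wants a small dictionary in which every sparse predictor has small $\ell_1$ norm. Kelner, Koehler, Meka and Rohatgi asked how large this dictionary must be for an arbitrary covariance, and proved the bound $O(d^{k-1/2})$. We show that for every fixed $k$, there is a dictionary of size $d^{1+o(1)}$ with $\ell_1$ cost $d^{o(1)}$. Both exponents are optimal, and nothing depends on the condition number. A label-free representation of almost linear width therefore lets a convex fine-tuning step learn any sparse linear task to constant accuracy from $d^{o(1)}$ labels. We also give a greedy pre-training algorithm that attains these exponents. As a by-product, constant-query linear locally decodable codes over the reals must have superpolynomial length.

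## 1 Introduction

A $k$-sparse linear predictor in $d$ dimensions can be learned from $O(k\log d)$ labels by searching over all supports. The Lasso avoids this search when the covariates are well conditioned. When they are not, a sparse combination can be far smaller than its terms and almost uncorrelated with every covariate. The Lasso may then need $\Omega(d)$ labels (Kelner et al., 2021).

One remedy is to add features that expose such cancellations. These features depend only on the covariance $\Sigma$, so they can be computed from unlabeled data and reused across tasks. Kelner et al. (2023) call this *feature adaptation*. Their Question 2.2 asks how many features are needed for an arbitrary $\Sigma$.

There are two trivial answers. Whitening uses $d$ features but gives up sparsity. Orthonormalizing every set of $k$ covariates keeps the statistical benefit but uses about $d^k$ features. Kelner et al. improved the latter to $O(d^{k-1/2})$, with $\ell_1$ cost $O(k^{3/2}\log d)$. To our knowledge, this is the best bound for general $\Sigma$. It leaves open whether the exponent must grow with $k$.

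We show that the exponent is one. The difficulty is that approximate dependencies can overlap and can occur at arbitrarily many scales. A procedure that removes them one scale at a time pays for the condition number. We instead expand the exact orthogonal projection onto the column space of a sparse matrix into local pieces, each close to having low rank.

**Contributions.**

- **(Theory)** For fixed $k$ and $\varepsilon$, every covariance has a dictionary of size $d^{1+\varepsilon+o(1)}$ with $\ell_1$ cost $\exp(O((\log\log d)^{k-1}))$ (Section 4).
- **(Applications)** We bound the downstream risk for Lipschitz losses under any design with finite second moments, and for Gaussian regression. We also derive lower bounds for real linear codes and data structures (Section 5).
- **(Algorithm)** A greedy procedure finds an approximate dictionary with the same exponents, without labels (Section 6).

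## 2 Additional Related Works

**Sparse regression with correlated designs.** Efficient methods are known when $\Sigma$ has few outlying eigenvalues or few latent factors (Kelner et al., 2023, 2024), or when the support is random (Chandrasekaran et al., 2025). We allow both $\Sigma$ and the support to be arbitrary. For unknown $\Sigma$, there is evidence that efficient learners need about $k^2$ samples (Buhai et al., 2024; Kelner et al., 2024).

**Sparse dependencies in coding theory.** Barak et al. (2011) and Dvir et al. (2014) use rescaling and correlations to bound the rank of real configurations with many short dependencies. For locally decodable codes with three or more queries, the length lower bounds we know of are polynomial (Katz and Trevisan, 2000; Alrabiah et al., 2023). Exponential bounds are known for the stronger notion of three-query linear local *correction* over small fields (Kothari and Manohar, 2024).

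**Origins of the techniques.** For differences of two covariates, small dictionaries follow from spanners and hub labels (Thorup and Zwick, 2005). Our partition lemma is related to the threshold-rank decomposition of Arora et al. (2010). It uses the links from hypercontractivity to information (Ahlswede and Gács, 1976) and to rank (Barak et al., 2012). Lowering a few row weights to flatten leverage scores is due to Cohen et al. (2015). Rewriting an operator equation until its kernel is "connected" is an idea from scattering theory (Faddeev, 1961; Yakubovsky, 1967). Section 6 adapts the greedy approach of Bhaskara and Tai (2019).

## 3 A Formal Framework

Let $x\in\mathbb R^d$ have second-moment matrix $\Sigma$, and write $\langle v,v'\rangle_\Sigma=v^\top\Sigma v'$. We identify vectors that differ by an element of $\ker\Sigma$, since they make the same predictions almost surely.

**Unsupervised pre-training.** Given $\Sigma$, or an estimate of it, the learner selects atoms $D_1,\dots,D_M$ of unit $\Sigma$-norm. They form the columns of a matrix $D$.

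**Supervised fine-tuning.** Given $n$ labeled examples, the learner fits a linear head of bounded $\ell_1$ norm on the features $D^\top x$. It competes with the best $k$-sparse predictor.

**Definition 1** (Kelner et al., 2023). The atoms form a *$(k,B)$-representation* for $\Sigma$ if every $k$-sparse $v$ equals $D\theta$ for some $\theta$ with $\|\theta\|_1\le B\|v\|_\Sigma$. They form a *$(k,\alpha)$-dictionary* if every $k$-sparse $v$ satisfies $\max_l|\langle v,D_l\rangle_\Sigma|\ge\alpha\|v\|_\Sigma$. The least size of a $(k,\alpha)$-dictionary is denoted by $\mathcal N_{k,\alpha}(\Sigma)$.

## 4 On the Size of Adapted Dictionaries

Throughout, $d\ge16$, $k\ge2$ and $0<\varepsilon\le1$. For a sufficiently large absolute constant $C$, set
$$
R=\exp\Big(2^{Ck^2}\big(\varepsilon^{-1}\ln(\varepsilon^{-1}\ln d)\big)^{k-1}\Big),\qquad \beta_k=12\sqrt k\,4^k .
$$

Our main theorem attaches a few small subspaces to each covariate, so that sparse predictors can be rewritten without large cancellations.

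**Theorem 1.** *For every $\Sigma\succeq0$, one can attach to each coordinate $i\in[d]$ at most $Rd^{\varepsilon}$ subspaces, each of dimension at most $R$, with the following property. Every $k$-sparse $v$ can be written as*
$$
v=\sum_l z_l,\qquad \sum_l\|z_l\|_\Sigma\le\beta_k\|v\|_\Sigma,
$$
*where there are at most $k2^k$ terms, and each $z_l$ lies in a subspace attached to a coordinate in the support of $v$.*

The proof is in Appendix B. Taking orthonormal bases of the subspaces gives the dictionary.

**Corollary 1.** *Every $\Sigma$ has a $(k,B)$-representation of size $M$, where*
$$
B=\beta_k\sqrt R,\qquad M\le R^2d^{1+\varepsilon}.
$$
*Consequently, $\mathcal N_{k,1/B}(\Sigma)\le M$. Moreover, any family of $k$-sparse vectors of unit $\Sigma$-norm whose pairwise inner products are at most $1/(2B^2)$ in absolute value has at most $2B^2M$ members.*

For fixed $k$, the choice $\varepsilon=(\ln d)^{-1/k}$ gives
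$$
R^2d^\varepsilon\le\exp\Big(O_k\big((\ln d)^{1-1/k}(\ln\ln d)^{k-1}\big)\Big)=d^{o(1)}. \tag{1}
$$
Thus $M=d^{1+o(1)}$ and $B=d^{o(1)}$. In the other direction, $\mathcal N_{k,\alpha}(\mathrm{Id})\ge\alpha^2d$, because a unit vector has at most $\alpha^{-2}$ coordinates of magnitude $\alpha$ or more. This determines the worst-case dictionary size up to subpolynomial factors.

The sparsity may also grow slowly. For fixed $\varepsilon$ and a small absolute constant $c$, we still have $R=d^{o(1)}$ when $k\le c\sqrt{\ln\ln d}$.

## 5 The Power of Adapted Dictionaries

Let $B$ and $M$ be as in Corollary 1. The proofs for this section are in Appendix C. The two risk bounds combine that corollary with standard $\ell_1$ arguments; compare Proposition 2.10 of Kelner et al. (2023).

### 5.1 Fine-tuning with a Lipschitz loss

**The setting.** Let $(x,y)$ have any distribution with $\Sigma=\mathbb E xx^\top$ finite. Let the loss $\phi(\cdot,y)$ be $L$-Lipschitz, with $\phi(0,y)$ integrable, and write $\mathcal R(f)=\mathbb E\,\phi(f(x),y)$.

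Pre-training uses any fixed estimate $\widehat\Sigma$ with $\Sigma/2\preceq\widehat\Sigma\pre2\Sigma$. For Gaussian inputs, $O(d)$ unlabeled examples give such an estimate with high probability. Apply Corollary 1 to $\widehat\Sigma$. Let $h(x)$ be $D^\top x$ with each coordinate clipped to $[-\tau,\tau]$, where $\tau=\sqrt{n/\ln(2M)}$.

**Generalization bound.** Given $r>0$, let $\hat\theta$ minimize the empirical risk of $\theta^\top h$ subject to $\|\theta\|_1\le\sqrt2Br$. This program is convex whenever the loss is.

**Theorem 2.** *For every $k$-sparse $v$ with $\|v\|_\Sigma\le r$,*
$$
\mathbb E\,\mathcal R(\hat\theta^\top h)\le\mathcal R(\langle v,\cdot\rangle)+8LBr\sqrt{\frac{\ln(2M)}{n}} .
$$

The representation is chosen before the task, and the labels need not follow a sparse model.

### 5.2 Fine-tuning with the square loss

**The setting.** Let $x\sim N(0,\Sigma)$ with $\Sigma$ known. Let $y=\langle v^*,x\rangle+\xi$ with independent noise $\xi\sim N(0,\sigma^2)$, where $v^*$ is $k$-sparse and $\|v^*\|_\Sigma\le r$. Put $g=n^{-1}\sum_i y_ix_i$.

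**Generalization bound.** Let $\hat v$ minimize $\|v\|_\Sigma^2-2g^\top v$ over $v=D\theta$ with $\|\theta\|_1\le Br$.

**Theorem 3.** *If $n\ge\ln(2M/\nu)$, then with probability at least $1-\nu$,*
$$
\|\hat v-v^*\|_\Sigma^2=O\Big(Br\sqrt{r^2+\sigma^2}\,\sqrt{\ln(2M/\nu)/n}\Big).
$$
*The program can be solved to additive error $\delta r^2$ with $O(nd+(dM+d^2)B^2/\delta)$ arithmetic operations, for any $\delta\in(0,1)$.*

For fixed $k$ and bounded $r/\sigma$, excess risk $0.1\sigma^2$ therefore needs only $d^{o(1)}$ labels and $d^{2+o(1)}$ fine-tuning time.

### 5.3 Real linear codes and data structures

Theorem 1 applies to any vectors $a_1,\dots,a_d$, by taking $\Sigma$ to be their Gram matrix. The first consequence concerns linear locally decodable codes in normal form.

**Corollary 2.** *Let $a_1,\dots,a_d\in\mathbb R^m$. Suppose that for each standard basis vector there are $\delta d$ pairwise disjoint sets $S\subseteq[d]$, each of size at most $k$, such that it lies in $\operatorname{span}\{a_i:i\in S\}$. Then*
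$$
m\le\delta^{-1}\exp\Big(O_k\big((\ln d)^{1-1/k}(\ln\ln d)^{k-1}\big)\Big).
$$

The second concerns static linear data structures (see Dvir et al., 2019).

**Corollary 3.** *Fix $k$ and $\gamma>0$. Suppose $N$ real unit vectors have pairwise inner products at most $N^{-\gamma}$ in absolute value. If each is a linear combination of at most $k$ out of $s$ stored vectors, then $s\ge N^{1-o(1)}$.*

For an explicit example, take the normalized indicators of the graphs in $\mathbb F_p^2$ of all polynomials of degree below a fixed constant. Neither corollary restricts the size of the coefficients.

## 6 Effective Pre-training via Shared Matching Pursuit

The proof of Theorem 1 is not constructive. Once a small dictionary is known to exist, however, a greedy method finds an approximate one. All norms and inner products in this section are those of $\Sigma$.

**Algorithm 1.** Given $\delta\in(0,1)$, set $\gamma=\delta^3/(2B^2)$.

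1. List an orthonormal basis for the span of every set of at most $k$ coordinates. Call the listed vectors $b_1,\dots,b_N$, where $N\le kd^k$. Set $\hat b_e=0$ for all $e$.
2. Call $e$ *active* if its residual $r_e=b_e-\hat b_e$ has norm above $\delta$. Stop if none is active.
3. Among the normalized active residuals, choose $u$ to maximize the number of active $e$ with $|\langle r_e,u\rangle|\ge\gamma$. Add $u$ to the dictionary.
4. For each such $e$, add $\gamma\operatorname{sign}(\langle r_e,u\rangle)u$ to $\hat b_e$. Then multiply $\hat b_e$ by the scalar in $[0,1]$ that minimizes its distance to $b_e$. Return to step 2.

**Theorem 4.** *Algorithm 1 returns a dictionary $D'$ with at most $1+2M\gamma^{-3}\ln(2N/\gamma^2)$ atoms, using $d^{O(k)}$ arithmetic operations per atom. For every $k$-sparse $v$ there is a $\theta$ with*
$$
\|\theta\|_1\le\sqrt k\,\|v\|/\gamma,\qquad \|v-D'\theta\|\le\sqrt k\,\delta\|v\| .
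$$

The proof is in Appendix D. For fixed $k$ and $\delta$, the width is again $d^{1+o(1)}$ and the $\ell_1$ cost is $d^{o(1)}$. Theorem 2 holds for this dictionary, with its own size in place of $M$, with $\sqrt k/\gamma$ in place of $B$, and with an extra error of $2Lr\sqrt k\,\delta$.

## 7 Conclusion

For fixed sparsity, every covariance has an adapted representation of almost linear size and subpolynomial $\ell_1$ cost. Several questions remain. Our cost is not a function of $k$ alone, which is the strongest form that Kelner et al. (2023) consider, and it grows rapidly with $k$. Our risk bounds have the slow rate $n^{-1/2}$. Finally, pre-training still takes $d^{O(k)}$ time, although it is done once and uses no labels.

---

# Appendix

**Organization.** Appendix A lists the standard inequalities we use. Appendix B proves Theorem 1, Appendix C proves its consequences, and Appendix D analyzes Algorithm 1.

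## A Basic Inequalities

We write $\|\cdot\|_{S_p}$ for the Schatten norm, which is nonincreasing in $p$.

**Proposition 1** (Weyl; see Bhatia, 1997, Chapter II). *If $K$ is a square matrix with eigenvalues $\lambda_i$, counted with algebraic multiplicity, then $\sum_i|\lambda_i|^p\le\|K\|_{S_p}^p$ for $p\ge1$.*

**Proposition 2** (Araki, 1990). *If $A,B\succeq0$, $r\ge1$ and $s>0$, then $\operatorname{tr}(BAB)^{rs}\le\operatorname{tr}(B^rA^rB^r)^s$.*

**Proposition 3.** *If $|K|\le K'$ entrywise and $u$ is an even integer, then $\|K\|_{S_u}\le\|K'\|_{S_u}$.*

This follows by expanding $\operatorname{tr}(K^\top K)^{u/2}$.

**Proposition 4** (Bernstein's maximal inequality; see Boucheron et al., 2013, Chapter 2). *Suppose each of $Z_1,\dots,Z_M$ is a sum of independent centered variables bounded in absolute value by $\tau$, with total variance at most $V$. Then $\mathbb E\max_l|Z_l|\le\sqrt{2V\ln(2M)}+\tau\ln(2M)/3$.*

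## B Proof of the Main Theorem

It is enough to handle half of any given list of sparse combinations.

**Proposition 5.** *Let $a_1,\dots,a_d$ be vectors in a Euclidean space, and let $E$ be a set of size $N\le kd^k$. For $e\in E$, let*
$$
b_e=\sum_{j=1}^k c_j(e)\,a_{i_j(e)},\qquad \|b_e\|\le1,
$$
*with arbitrary real coefficients. One can attach to each $i\in[d]$ at most $2^kd^\varepsilon$ subspaces of dimension at most $R$ such that, for at least half of the $e\in E$,*
$$
b_e=\sum_{\emptyset\ne J\subseteq[k]}z_J,\qquad \sum_J\|z_J\|\le12\cdot4^k,
$$
*with each $z_J$ in a subspace attached to one of $i_1(e),\dots,i_k(e)$.*

**Roadmap.** Section B.1 builds a partition $\mathcal L_J$ of $E$ for each nonempty $J\subseteq[k]$. Section B.2 writes the projection onto the relevant column space as $\sum_JT_J$, with $T_J$ block diagonal along $\mathcal L_J$. We must then show that each block of $T_J$ has few large eigenvalues. Section B.3 reduces this to products of lower-order operators. Sections B.4 and B.5 bound those products after reweighting a few rows. Section B.6 reads off the subspaces.

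We use the parameters
$$
\kappa=\frac{9\cdot2^k}{\varepsilon},\quad \eta=\frac1{k\kappa},\quad C_0=\frac{120}{\eta^2},\quad t=\Big\lceil\frac5\eta\ln\big(C_0\ln(3kd^k)\big)\Big\rceil,\quad u=4t .
$$
They satisfy
$$
u\le2^{O(k)}\varepsilon^{-1}\ln(\varepsilon^{-1}\ln d). \tag{2}
$$
Subsets of $[k]$ are nonempty unless stated otherwise, and $j$ abbreviates $\{j\}$.

### B.1 Regular partitions

**Lemma 1.** *There are partitions $\mathcal L_J$ of $E$ with the following properties.*

*(a) $\mathcal L_I$ refines $\mathcal L_J$ whenever $I\subseteq J$, and $i_j$ is constant on each cell of $\mathcal L_j$.*

*(b) Call $e$ good if, for every $j$, its $\mathcal L_j$-cell contains at least a $d^{-\varepsilon}$ fraction of $\{e':i_j(e')=i_j(e)\}$. At least $7N/8$ elements are good.*

*(c) Let $J=I\cup I'$ with $|J|\ge2$, let $F\in\mathcal L_J$, and let $\mu$ be the uniform distribution on $F$. If $S\subseteq F$ is a union of $\mathcal L_I$-cells and $S'\subseteq F$ is a union of $\mathcal L_{I'}$-cells, then*
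$$
\mu(S\cap S')^{2-\eta}\le \mathrm e^2\mu(S)\mu(S').
$$

*Proof.* Draw $e$ uniformly from $E$, and let $L_J$ be its $\mathcal L_J$-cell. Among the finitely many families satisfying (a), choose one that maximizes
$$
\Psi=\sum_{|J|\ge2}H(L_J)-\kappa h,\qquad h=\sum_jH(L_j\mid i_j).
$$

Partitioning by $i_j$ for singletons, and trivially for larger sets, gives $\Psi=0$. Also, $H(L_J)\le\ln d+h$ for every $J$. Hence $\kappa h\le2^k(\ln d+h)$, so $h\le(\varepsilon/8)\ln d$. The quantity $h$ is the mean of
$$
\sum_j\ln\frac{|\{e':i_j(e')=i_j(e)\}|}{|L_j|},
$$
and each term of this sum is nonnegative. Markov's inequality gives (b).

For (c), put $Z=S\cap S'$ and assume $q=\mu(Z)>0$. For every $J'\subseteq J$, split the cells of $\mathcal L_{J'}$ inside $F$ according to membership in $Z$. This preserves (a). It raises $H(L_J)$ by at least $(|F|/N)\,q\ln(1/q)$, and it lowers no other $H(L_{J'})$.

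It raises $h$ by $(|F|/N)\sum_{j\in J}H_\mu(1_Z\mid L_j)$. If $j\in I$, then $L_j$ determines $1_S$, so
$$
H_\mu(1_Z\mid L_j)\le H_\mu(1_Z\mid1_S)\le q\ln(\mathrm e\,\mu(S)/q).
$$
The same bound holds with $S'$ when $j\in I'$. Both bounds are nonnegative, so maximality of $\Psi$ gives
$$
\ln(1/q)\le k\kappa\ln\big(\mathrm e^2\mu(S)\mu(S')/q^2\big).
$$
This rearranges to (c). ∎

Let $A_I$ be the matrix that averages a function over each cell of $\mathcal L_I$.

**Lemma 2.** *In the setting of Lemma 1(c), the block of $A_IA_{I'}$ on $F$ has $S_u$ norm at most $2$.*

*Proof.* Function norms in this proof are taken with respect to $\mu$. Put $r=2-\eta$ and $\rho=2-\eta/2$. For $f\ge0$, Markov's inequality gives
$$
\int_0^\infty\mu(f>s)^{1/r}\,ds\le\frac{\rho}{\rho-r}\|f\|_\rho\le\frac4\eta\|f\|_\rho .
$$
Let $f,g\ge0$ be constant on the cells of $\mathcal L_I$ and $\mathcal L_{I'}$, respectively. Integrating Lemma 1(c) over their level sets yields $\mathbb E_\mu fg\le C_0\|f\|_\rho\|g\|_\rho$.

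The conjugate exponent of $\rho$ is at least $2\vartheta$, where $\vartheta=1+\eta/4$. By duality, the symmetric Markov matrix $K=A_{I'}A_IA_{I'}$ satisfies $\|Kf\|_{2\vartheta}\le C_0\|f\|_2$. Jensen's inequality gives $|Kf|^s\le K|f|^s$ for $s\ge1$, and therefore
$$
\|Kf\|_{2\vartheta s}\le C_0^{1/s}\|f\|_{2s}.
$$

Iterating, and using $\sum_{i\ge0}\vartheta^{-i}\le5/\eta$, we get $\|K^tf\|_{2\vartheta^t}\le C_0^{5/\eta}\|f\|_2$. Our choice of $t$ ensures $\vartheta^t\ge\ln N$, so
$$
\|K^tf\|_\infty\le\mathrm e\,C_0^{5/\eta}\|f\|_2 .
$$
Each row of $K^t$ thus has squared Euclidean norm at most $\mathrm e^2C_0^{10/\eta}/|F|$. Summing over the rows gives
$$
\|A_IA_{I'}\|_{S_{4t}}^{4t}=\operatorname{tr}K^{2t}\le\mathrm e^2C_0^{10/\eta}\le2^{4t}.\qquad∎
$$

### B.2 The expansion of the projection

Let $\widehat E=E\times\{0,\dots,k\}$. Lift each cell $F$ to $\widehat F=F\times\{0,\dots,k\}$, and let $\widehat A_I$ average over the lifted cells. Since $\widehat A_I$ is the tensor product of $A_I$ with a fixed rank-one projection, Lemma 2 also holds for the lifted matrices.

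Fix $\lambda>0$ with $k\lambda^2\max_i\|a_i\|^2\le1$. Given weights $w\in[0,1]^E$, define a vector $\psi_{j,V}\in\mathbb R^{\widehat E}$ for each $j$ and each $V\in\mathcal L_j$ by
$$
\psi_{j,V}(e,0)=w_ec_j(e),\qquad \psi_{j,V}(e,j)=\lambda\qquad(e\in V),
$$
with all other entries zero.

Let $U_J$ be the span of the $\psi_{j,V}$ with $j\in J$. Let $P_J$ be the orthogonal projection onto $U_J$, and set $P_\emptyset=0$. The entries $\lambda$ make the vectors $\psi_{j,V}$ linearly independent for every $w$. Hence $P_J$ is continuous in $w$.

Define
$$
T_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}P_I,\qquad\text{so that}\qquad P_J=\sum_{I\subseteq J}T_I. \tag{3}
$$
Each $T_J$ is symmetric, has range in $U_J$, and has operator norm at most $2^k$. By Lemma 1(a), both $P_I$ and $T_I$ are block diagonal along the lift of $\mathcal L_J$ whenever $I\subseteq J$.

A *word* is a formal product $G=T_{I_1}\cdots T_{I_l}$ with $1\le l\le2^{k+1}$. Its *support* is $I_1\cup\dots\cup I_l$. A word is *$J$-connected* if its support is $J$ and each of $I_1,\dots,I_l$ is a proper subset of $J$.

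Put $\Gamma=2^{k2^{k+1}}$. There are at most $\Gamma$ words, and each has operator norm at most $\Gamma$.

### B.3 Reduction to connected words

The next lemma is the reason no condition number appears. It compares eigenvalues through a surjection, and this comparison is unaffected by how ill-conditioned the surjection is.

**Lemma 3.** *Let $|J|\ge2$, and restrict all operators to one lifted cell of $\mathcal L_J$. Let $q,\zeta\ge1$. If every $J$-connected word has $S_q$ norm at most $\zeta$, then $\|T_J\|_{S_{2q}}\le2\Gamma\zeta$.*

*Proof.* List the proper subsets of $J$ as $I_1,\dots,I_m$ in nondecreasing order of size, where $m=2^{|J|}-2$. Set
$$
Q=(\mathrm{Id}-P_{I_m})\cdots(\mathrm{Id}-P_{I_1}).
$$

**Step 1: for each $I\subsetneq J$, the operator $QP_I$ is a signed sum of $J$-connected words.**

Expand $P_I$ by (3), and apply the factors of $Q$ one at a time. We claim that after $r$ factors, we need only words whose support is none of $I_1,\dots,I_r$.

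A word with support $I_r$ has range in $U_{I_r}$, so the $r$th factor annihilates it. Any other remaining word $G$ has a support $S\notin\{I_1,\dots,I_r\}$, which forces $|S|\ge|I_r|$. The $r$th factor turns $G$ into
$$
G-\sum_{I'\subseteq I_r}T_{I'}G .
$$
Each of these words has support either equal to $S$ or of size greater than $|I_r|$. This proves the claim. After all $m$ factors, only words with support $J$ remain.

Expanding $Q^\top$ by (3) shows that $Q^\top QP_I$ is also a signed sum of $J$-connected words. They have length at most $2m+1$. Over all choices of $I$, there are at most $(2^k)^{2m+2}\le\Gamma$ terms.

**Step 2: $\|QP_J\|_{S_{2q}}^2\le\Gamma\zeta$.**

Define a block matrix $\mathsf K$ indexed by the proper subsets of $J$. Its $(I',I)$ block is the sum of those terms in our expansion of $Q^\top QP_I$ whose leftmost factor is $T_{I'}$. The triangle inequality gives $\|\mathsf K\|_{S_q}\le\Gamma\zeta$.

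The $(I',I)$ block has range in $U_{I'}$, so $\mathsf K$ preserves the external direct sum $\mathcal V=\bigoplus_{I\subsetneq J}U_I$. The map
$$
\pi:\mathcal V\to U_J,\qquad \pi((v_I)_I)=\sum_Iv_I,
$$
is onto. By construction, $\pi\mathsf K=Q^\top Q\,\pi$ on $\mathcal V$.

Thus $Q^\top Q$, acting on $U_J$, is a quotient of a restriction of $\mathsf K$. Its characteristic polynomial therefore divides that of $\mathsf K$. Its nonzero eigenvalues are the squares of the nonzero singular values of $QP_J$. Proposition 1 now gives $\|QP_J\|_{S_{2q}}^2\le\|\mathsf K\|_{S_q}$.

**Step 3: recovering $T_J$.**

Since $Q$ is the identity on $U_J^\perp$,
$$
P_J=(\mathrm{Id}-Q)+QP_J .
$$
Expand $\mathrm{Id}-Q$ by (3), and let $Y_S$ be the sum of the terms with support $S$. For $I\subsetneq J$,
$$
\sum_{S\subseteq I}Y_S=\mathrm{Id}-(\mathrm{Id}-P_{I_m\cap I})\cdots(\mathrm{Id}-P_{I_1\cap I})=P_I .
$$
The last equality holds because one factor is $\mathrm{Id}-P_I$, and this factor absorbs all the others.

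Möbius inversion gives $Y_S=T_S$ for every $S\subsetneq J$. Hence $T_J=Y_J+QP_J$. The operator $Y_J$ is a signed sum of at most $\Gamma$ words, all $J$-connected, so
$$
\|T_J\|_{S_{2q}}\le\Gamma\zeta+\sqrt{\Gamma\zeta}\le2\Gamma\zeta.\qquad∎
$$

### B.4 Choosing the weights

Define
$$
\Phi_J=\sum_{\text{words }G\text{ with support }J}G^\top G,\qquad p_s=(2u)^{s-1},\qquad \Lambda_s=\Gamma^{9(2^s-1)} .
$$
The matrix $\Phi_J$ is positive semidefinite, has range in $U_J$, and is block diagonal along the lift of $\mathcal L_J$. For singletons, $\Phi_j=2^{k+1}P_j$.

For $z\in\widehat F$, where $F\in\mathcal L_J$ and $s=|J|$, define the *load*
$$
\ell_J(z)=\frac{|\widehat F|\;\Phi_J^{p_s}(z,z)}{\Lambda_s^{p_s}} .
$$
Let $\ell_e(w)$ be the largest load $\ell_J(e,j)$ over all $J$ and all $j\in\{0,\dots,k\}$.

**Lemma 4.** *There is a $w\in[0,1]^E$ such that $\ell_e(w)\le1$ for all $e$, with equality whenever $w_e<1$.*

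*Proof.* Consider the continuous map that replaces each $w_e$ by $w_e+1-\ell_e(w)$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point. At that point, $\ell_e>1$ implies $w_e=0$, and $\ell_e<1$ implies $w_e=1$.

It remains to rule out $\ell_J(e,j)>1$. Suppose this holds. Then $w_e=0$, so every vector in $U_J$ vanishes at $(e,0)$. These vectors also vanish at $(e,j)$ for $j\in[k]\setminus J$. Hence $j\in J$.

Let $V$ be the $\mathcal L_j$-cell of $e$. Every vector in $U_J$ is constant on $V\times\{j\}$, so the symmetric matrix $\Phi_J^{p_s}$ is constant on $(V\times\{j\})^2$. All elements of $V$ therefore have load above one, and $w$ vanishes on $V$.

It follows that $\psi=\psi_{j,V}$ equals $\lambda1_{V\times\{j\}}$ and is orthogonal to all the other spanning vectors. Thus $P_I\psi=\psi$ if $j\in I$, and $P_I\psi=0$ otherwise. By (3), $T_j\psi=\psi$, while $T_I\psi=0$ for $I\ne\{j\}$.

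If $|J|\ge2$, then $\Phi_J\psi=0$, and the load is zero. If $J=\{j\}$, the load is $(k+1)2^{k+1}/\Lambda_1<1$. Both cases are contradictions. ∎

Fix these weights from now on.

### B.5 Most weights equal one

**Lemma 5.** *For each $J$, with $s=|J|$, every block of $\Phi_J$ has $S_{p_s}$ norm at most $\Lambda_s/\Gamma$. Moreover, $w_e=1$ for at least $7N/8$ elements.*

*Proof.* For $s=1$, each block has trace $2^{k+1}\le\Lambda_1/\Gamma$.

Let $s\ge2$, and work on one lifted cell of $\mathcal L_J$. Write $p=p_{s-1}$, $\Lambda=\Lambda_{s-1}$ and $q=p_s=2pu$.

Let $I\subsetneq J$. Summing the loads over a cell shows that $\|\Phi_I\|\le\Lambda_{|I|}$. Together with Lemma 4, this gives $\Phi_I^p(z,z)\le\Lambda^p\widehat A_I(z,z)$. Since $\Phi_I^p$ is positive semidefinite and block diagonal,
$$
|\Phi_I^p|\le\Lambda^p\widehat A_I\quad\text{entrywise}.
$$

Now let $I,I'\subsetneq J$ have union $J$. Apply Proposition 2 with exponents $2p$ and $u/2$, then Proposition 3, then Lemma 2:
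$$
\big\|\Phi_{I'}^{1/2}\Phi_I^{1/2}\big\|_{S_q}^{q}
=\operatorname{tr}\big(\Phi_I^{1/2}\Phi_{I'}\Phi_I^{1/2}\big)^{pu}
\le\big\|\Phi_{I'}^p\Phi_I^p\big\|_{S_u}^u
\le(2\Lambda^{2p})^u .
$$
Thus $\|\Phi_{I'}^{1/2}\Phi_I^{1/2}\|_{S_q}\le2\Lambda$.

Write a $J$-connected word as $G=G_1T_IG_2$, where $G_1$ is its longest prefix whose support $I'$ differs from $J$. Then $I'\cup I=J$. By the definition of $\Phi$, we have $G_1^\top G_1\preceq\Phi_{I'}$ and $T_I^2\preceq\Phi_I$. Hence
$$
\|G\|_{S_q}\le\Gamma\big\|\Phi_{I'}^{1/2}\Phi_I^{1/2}\big\|_{S_q}\le2\Gamma\Lambda .
$$

Lemma 3 now gives $\|T_J\|_{S_{2q}}\le4\Gamma^2\Lambda$. A word with support $J$ is either $J$-connected or contains the factor $T_J$. In both cases its $S_{2q}$ norm is at most $4\Gamma^3\Lambda$. Therefore
$$
\|\Phi_J\|_{S_q}\le16\Gamma^7\Lambda^2\le\Gamma^8\Lambda^2=\Lambda_s/\Gamma .
$$

For the last assertion, these bounds show that each $\ell_J$ has mean at most $1/\Gamma$ over $\widehat E$. So at most $2^k(k+1)N/\Gamma\le N/8$ elements $e$ have $\ell_e=1$. By Lemma 4, all other elements have weight one. ∎

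### B.6 Proofs of Proposition 5 and Theorem 1

*Proof of Proposition 5.* Form the matrix
$$
X=\sum_j\sum_{V\in\mathcal L_j}\psi_{j,V}\,a_{i_j(V)}^\top .
$$
Its row $(e,0)$ is $w_eb_e$, and its row $(e,j)$ for $j\ge1$ is $\lambda a_{i_j(e)}$. Hence $\|X\|_F^2\le2N$. Its columns lie in $U=U_{[k]}$.

Let $T_J'$ be the spectral part of $T_J$ whose eigenvalues exceed $2^{-k-1}$ in absolute value. Since $T_J^2\preceq\Phi_J$, Lemma 5 bounds the rank of each block of $T_J'$ by
$$
(4^{k+1}\Lambda_k)^{p_k}\le\exp\big(2^{O(k)}(2u)^{k-1}\big)\le R ,
$$
where the last step uses (2).

The operator $T'=\sum_JT'_J$ maps $U$ into itself. By (3), it is within $1/2$ of $P_{[k]}$ in operator norm. It is therefore invertible on $U$, with an inverse of norm at most $2$. So $X=T'X'$ for some $X'$ with $\|X'\|_F^2\le8N$.

Put $Z_J=T_J'X'$. Then $X=\sum_JZ_J$, and the rows of $Z_J$ in any lifted cell of $\mathcal L_J$ span at most $R$ dimensions. Also, $\|Z_J\|_F^2\le8\cdot4^kN$, so
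$$
\frac1N\sum_e\sum_J\|Z_J(e,0)\|\le3\cdot4^k .
$$
By Markov's inequality, the inner sum is at most $12\cdot4^k$ for at least $3N/4$ elements. By Lemmas 1(b) and 5, at least $N/2$ of these are also good and have $w_e=1$. For each of them, $b_e=\sum_JZ_J(e,0)$.

It remains to attach the subspaces. Fix $J$ and let $j=\min J$. For each $V\in\mathcal L_j$ that contains a good element, take the row space of $Z_J$ on the lifted $\mathcal L_J$-cell containing $V$. Attach it to the coordinate $i_j(V)$. By the definition of good, each coordinate receives at most $d^\varepsilon$ subspaces for this $J$. ∎

*Proof of Theorem 1.* Let $a_i$ be the $i$th coordinate vector in $\mathbb R^d/\ker\Sigma$, equipped with the $\Sigma$ inner product. For every $S\subseteq[d]$ with $1\le|S|\le k$, list an orthonormal basis of $\operatorname{span}\{a_i:i\in S\}$. The list has at most $kd^k$ entries. Write each entry using indices from its own set $S$, padding with zero coefficients if needed.

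Apply Proposition 5, remove the entries it handles, and repeat. After at most $1+\log_2(kd^k)$ rounds, the list is empty. For $C$ large enough, each coordinate has received at most $Rd^\varepsilon$ subspaces.

Finally, expand a $k$-sparse $v$ in the basis listed for its support. The coefficients have $\ell_1$ norm at most $\sqrt k\|v\|_\Sigma$. Substituting the decompositions of these basis vectors proves the theorem. ∎

## C Proofs of the Consequences

### C.1 Proof of Corollary 1

Take an orthonormal basis of each subspace in Theorem 1. Expanding each $z_l$ in its basis costs a factor of at most $\sqrt R$ in $\ell_1$ norm. This gives the representation.

If $\|v\|_\Sigma=1$ and $v=D\theta$ with $\|\theta\|_1\le B$, then
$$
1=\sum_l\theta_l\langle v,D_l\rangle_\Sigma\le B\max_l|\langle v,D_l\rangle_\Sigma| .
$$
This gives the dictionary bound.

For the last claim, assign each member of the family to an atom with which it has absolute correlation at least $1/B$. Suppose $s$ members share an atom. Summing them with suitable signs shows that $s^2/B^2\le s+s^2/(2B^2)$. Hence $s\le2B^2$. ∎

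### C.2 Proof of Theorem 2

Since $\|v\|_{\widehat\Sigma}\le\sqrt2r$, we have $v=D\theta^*$ with $\|\theta^*\|_1\le\rho:=\sqrt2Br$. Each unclipped feature has second moment at most $2$.

Clipping changes a number $z$ by at most $z^2/(4\tau)$. Therefore
$$
\mathcal R(\theta^{*\top}h)\le\mathcal R(\langle v,\cdot\rangle)+\frac{L\rho}{2\tau}.
$$
Let $s_1,\dots,s_n$ be independent random signs. Symmetrization, contraction and Proposition 4 give
$$
\mathbb E\,\mathcal R(\hat\theta^\top h)-\mathcal R(\theta^{*\top}h)
\le\frac{2L\rho}n\,\mathbb E\Big\|\sum_is_ih(x_i)\Big\|_\infty
\le\frac{14L\rho}{3\tau}.
$$
Add the two bounds and use $\sqrt2\,(1/2+14/3)<8$. ∎

### C.3 Proof of Theorem 3

The vector $v^*$ is feasible. Optimality of $\hat v$ therefore gives
$$
\|\hat v-v^*\|_\Sigma^2\le2(g-\Sigma v^*)^\top(\hat v-v^*)\le4Br\,\|D^\top(g-\Sigma v^*)\|_\infty .
$$
Each variable $y\,D_l^\top x$ is a product of Gaussians, so it has subexponential norm $O(\sqrt{r^2+\sigma^2})$. Bernstein's inequality and a union bound over the $M$ atoms give the stated risk.

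The feasible set has $\Sigma$-diameter at most $2Br$. The Frank–Wolfe method thus has objective error $O(B^2r^2/T)$ after $T$ steps (Jaggi, 2013). Each step costs $O(dM+d^2)$ operations, and computing $g$ costs $O(nd)$. ∎

### C.4 Proofs of Corollaries 2 and 3

For Corollary 2, apply Theorem 1 with $\varepsilon=(\ln d)^{-1/k}$. Let $W_i\subseteq\mathbb R^m$ be the sum of the subspaces attached to $i$, and let $\Pi_i$ be the orthogonal projection onto $W_i$.

Let $f_l$ be the $l$th standard basis vector, and let $S$ be one of its decoding sets. Then $f_l=\sum_{i\in S}z_i$ with $z_i\in W_i$ and $\sum_i\|z_i\|\le\beta_k$. Taking the inner product with $f_l$ shows that $\|\Pi_if_l\|\ge1/\beta_k$ for some $i\in S$. The decoding sets of $f_l$ are disjoint, so
$$
\frac{m\,\delta d}{\beta_k^2}\le\sum_i\sum_l\|\Pi_if_l\|^2=\sum_i\dim W_i\le d\,R^2d^\varepsilon .
$$
Now apply (1).

For Corollary 3, we may assume $s\le N$. Pad the stored vectors with zeros to reach $d=\max\{s,\lceil\sqrt N\rceil\}$, and fix $\varepsilon<1$. Since $B=N^{o(1)}$, the last part of Corollary 1 applies for large $N$. It gives $N\le d^{1+\varepsilon}N^{o(1)}$. This forces $d=s$, and the claim follows because $\varepsilon$ is arbitrary. ∎

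## D Proof of Convergence of Algorithm 1

The rescaling in step 4 ensures $\langle r_e,\hat b_e\rangle\ge0$. Hence $\langle r_e,b_e\rangle\ge\|r_e\|^2$ at the start of every round.

Each update lowers $\|r_e\|^2$ by at least $\gamma^2$. Thus each $e$ is updated at most $\gamma^{-2}$ times, and the coefficients of $\hat b_e$ have $\ell_1$ norm at most $1/\gamma$.

**Progress in one round.** Let $\mathcal A$ be the active set. Put $u_e=r_e/\|r_e\|$ and $\alpha=\delta/B$. For active $e$ we have $\langle u_e,b_e\rangle\ge\delta$. So $u_e$ has absolute correlation at least $\alpha$ with some atom from Corollary 1.

Some subset $\mathcal A'\subseteq\mathcal A$ of size at least $|\mathcal A|/M$ shares the same atom. Summing its members with suitable signs gives
$$
\sum_{e,e'\in\mathcal A'}|\langle u_e,u_{e'}\rangle|\ge\alpha^2|\mathcal A'|^2 .
$$
Hence some $u_{e'}$ has absolute correlation at least $\alpha^2/2$ with at least an $\alpha^2/2$ fraction of $\mathcal A'$. For those $e$, we have $|\langle r_e,u_{e'}\rangle|\ge\delta\alpha^2/2=\gamma$. Since $\alpha^2/2\ge\gamma$, the round updates at least $\gamma|\mathcal A|/M$ elements.

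**Number of rounds.** Give each active $e$ the weight $1+\gamma^{-2}$ minus its number of updates so far. This weight lies in $[1,2\gamma^{-2}]$. The total weight starts at no more than $2N/\gamma^2$, and each round multiplies it by at most $1-\gamma^3/(2M)$. The algorithm has stopped once the total is below one. This gives the stated number of atoms.

Finally, expand a $k$-sparse $v$ in the listed basis for its support, and replace each $b_e$ by $\hat b_e$. The expansion has $\ell_1$ norm at most $\sqrt k\|v\|$, which gives both bounds in Theorem 4. ∎
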